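\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of weak consistency in Bayesian density regression for discrete outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\emph{Abstract}
\end{center}
We give a short proof of weak posterior consistency for the mixture model of Papageorgiou (2016), in which a thresholded latent Gaussian variable is modelled jointly with continuous covariates. As in that paper, the true density $f_0$ is assumed to be a mixture, in the response, of the probability mass functions that define the thresholds. For Poisson, negative binomial, generalised Poisson, binomial and beta-binomial thresholds, we show that $f_0$ is in the Kullback--Leibler support of the prior if it has finite second moments and $\int f_0\log^+f_0$ is finite. These conditions follow from the original ones. The prior on the mixing distribution need only have full weak support, as the Dirichlet process of the original model does. The proof puts a small fixed weight on one mixture component and then applies Fatou's lemma twice. It uses no equicontinuity, no covering argument, and no continuity or local lower bound for $f_0$.

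\section{Introduction}

We consider the large sample behaviour of a Bayesian model for a discrete response $y$ and continuous covariates $x$. In the model of Papageorgiou (2016), the joint density of $z=(y,x)$ is a mixture
\begin{align}\label{mixture}
f_P(z)=\int_\Theta k(z;\theta)\,dP(\theta),
\end{align}
where the kernel $k$ arises by thresholding one coordinate of a Gaussian vector and $P$ has a Dirichlet process (DP) prior (Ferguson, 1973). The main theoretical result of that paper, the Lemma of its Section 4, gives five conditions under which the true density $f_0$ is in the Kullback--Leibler (KL) support of the prior. Weak consistency then follows from the theorem of Schwartz (1965).

The usual route to results of this kind goes back to Ghosal, Ghosh and Ramamoorthi (1999) and Tokdar (2006), and was put in general form by Wu and Ghosal (2008). It has two stages. First, a smoothed version of $f_0$ is shown to be close to $f_0$ in KL divergence. This requires a lower bound that holds for all small bandwidths, and the bound is extracted from the local behaviour of $f_0$. Second, the approximation is extended to a weak neighbourhood of the mixing distribution, by means of equicontinuity of the kernel and a finite covering of a compact set. Both Papageorgiou (2016) and, for multivariate Gaussian kernels, Canale and De Blasi (2017) follow this route.

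Here the two stages become two instances of one inequality. We reserve a small weight $w$ for a single component, and we keep $w$ fixed while the bandwidth tends to zero. The cost in KL divergence is at most $-\log(1-w)$. In return, the component supplies a lower bound that survives both the shrinking of the bandwidth and weak perturbation of the mixing distribution. Fatou's lemma then applies, and only one-sided, pointwise limits are needed.

The ingredients have precedents. Mixing with a reference density in order to control KL divergence is an old device, see Barron, Gy\"orfi and van der Meulen (1992). Norets (2010) and Norets and Pelenis (2012) use an extra Gaussian component to control tails, along with a condition on local infima of the target. The closest use that we know of is by Nguyen (2026, Theorem 4.2), who combines such a component with the positive part of the log ratio to approximate continuous, strictly positive densities by finite Gaussian mixtures. There the extra weight vanishes along the approximating sequence, and prior mass is not considered. Finally, Wu and Ghosal (2008, Lemma 3) bound $f_P$ from below through the mass that $P$ gives to a fixed set, in order to treat the complement of a compact set of observations. Our contribution is to let one such bound do the work of both stages, on the whole sample space.

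Section \ref{model} sets out the model and Section \ref{wc} states the results. Section \ref{discussion} contains a brief discussion. The main proof is in Appendix I, and its conditions are checked for particular thresholds in Appendix II.

\section{Methodology}\label{model}

\subsection{Model specification}

Let the response take values in $\mathcal Y$, which is either $\{0,1,\ldots\}$ or $\{0,\ldots,H\}$, and let $x\in\R^p$. An integral over $z=(y,x)$ means a sum over $y$ and a Lebesgue integral over $x$. We write $\N(\cdot;\mu,\Sigma)$ for a Gaussian density, and $\phi$ and $\Phi$ for the standard normal density and distribution function.

Let $K(\cdot;\xi)$ be a probability mass function (pmf) on $\mathcal Y$, with distribution function $F(\cdot;\xi)$, where $\xi$ ranges over an open set $\Xi\subset\R^d$. Define $c_{-1}=-\infty$, $c_y=\Phi^{-1}\{F(y;\xi)\}$ and $R(y)=(c_{y-1},c_y]$, so that $\int_{R(y)}\phi=K(y;\xi)$. The kernel is
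\begin{align}\label{kernel}
k(z;\theta)=\N(x;\mu,\Sigma)\int_{R(y)}\N(t;m^*,v^*)\,dt,
\end{align}
where $m^*=\nu^\top\Sigma^{-1}(x-\mu)$ and $v^*=1-\nu^\top\Sigma^{-1}\nu$. The parameter $\theta=(\xi,\mu,\nu,\Sigma)$ ranges over the open set $\Theta$ on which $\xi\in\Xi$, $\Sigma$ is positive definite and $v^*>0$. When $\nu=0$, the kernel is the product $K(y;\xi)\N(x;\mu,\Sigma)$.

Call $\xi$ \emph{regular} if every $K(y;\cdot)$ is continuous at $\xi$. We assume throughout that these functions are Borel and that Lebesgue almost every $\xi$ is regular. Since $\Phi$ is a homeomorphism from $[-\infty,\infty]$ onto $[0,1]$, formula (\ref{kernel}) shows that $k(z;\cdot)$ is continuous at $\theta$ whenever $\xi$ is regular.

Papageorgiou (2016) considers five families, all of which satisfy this assumption (Appendix II). They are the Poisson, with $\Xi=(0,\infty)$; the negative binomial and the beta-binomial, with $\Xi=(0,\infty)^2$; the binomial, with $\Xi=(0,1)$; and the generalised Poisson, with $\Xi=(0,\infty)\times(0.05,\infty)$. In each case $\Xi$ is the set that carries the prior of that paper, and the offset or number of trials $H$ is fixed. The alternative treatment of a binary response, with latent mean $\mu_y$ and threshold zero, becomes the binomial case with $H=1$ and $\xi=\Phi(\mu_y)$ once the latent variable is centred.

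\subsection{Prior specification}

Let $\mathcal M(\Theta)$ be the space of probability measures on $\Theta$, with the topology of weak convergence, which is metrisable. A prior $\Pi^*$ on $\mathcal M(\Theta)$ induces, through (\ref{mixture}), a prior $\Pi$ on densities. We require only that $\Pi^*$ have \emph{full weak support}, meaning that every non-empty open set has positive probability.

A DP has this property if its base distribution has support $\Theta$ (Ghosal and van der Vaart, 2017, Theorem 4.15), and hence so does a DP with a random concentration parameter. The base distribution of Papageorgiou (2016) does have support $\Theta$. Its three factors are independent, $\xi$ and $\mu$ have positive densities, and $(\nu,\Sigma)$ is the image of a non-singular Wishart matrix under a continuous rescaling that maps onto all admissible pairs.

\section{Weak Consistency}\label{wc}

Let $Z_1,Z_2,\ldots$ be independent with density $f_0$, and let $\E_0$ denote expectation when $Z=(Y,X)$ has this density. Write $\log^+t=\max(\log t,0)$ and $\KL(f_0,f)=\E_0\log(f_0/f)$. The density $f_0$ is in the KL support of $\Pi$ if $\Pi\{f:\KL(f_0,f)<\epsilon\}>0$ for each $\epsilon>0$. The posterior is weakly consistent at $f_0$ if, for each weak neighbourhood $V$ of $f_0$, $\Pi(V\mid Z_1,\ldots,Z_n)\to1$ almost surely. The two notions are linked by the following result of Schwartz (1965), see also Ghosh and Ramamoorthi (2003, Theorem 4.4.2).

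\medskip
\noindent\textbf{Theorem 1} (Schwartz): Weak consistency holds at every density in the KL support of the prior.
\medskip

Papageorgiou (2016) expresses his result through two conditions of Wu and Ghosal (2008). They ask that for each $\epsilon>0$ there be a mixing distribution $P_\epsilon$ and a set $\mathcal W$ with $\Pi^*(\mathcal W)>0$ such that
\begin{enumerate}
\item[$A_1$:] $\KL(f_0,f_{P_\epsilon})<\epsilon$,
\item[$A_2$:] $\E_0\log(f_{P_\epsilon}/f_P)<\epsilon$ for all $P\in\mathcal W$.
\end{enumerate}
We obtain these as by-products of our main result.

\medskip
\noindent\textbf{Theorem 2}: In the model of Section \ref{model}, suppose that
\begin{enumerate}
\item[$B_1$:] $f_0(y,x)=\int_\Xi K(y;\xi)f_0^*(\xi,x)\,d\xi$ for some probability density $f_0^*$ on $\Xi\times\R^p$,
\item[$B_2$:] $\E_0\log^+f_0<\infty$ and $\E_0\|X\|^2<\infty$,
\item[$B_3$:] there is a non-empty open set $\Xi_1\subset\Xi$ such that $\kappa(y)=\inf_{\xi\in\Xi_1}K(y;\xi)$ satisfies $\E_0\{-\log\kappa(Y)\}<\infty$.
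\end{enumerate}
Then for each $\epsilon>0$ there is a non-empty open set $\mathcal W\subset\mathcal M(\Theta)$ on which $\KL(f_0,f_P)<\epsilon$. Consequently, if $\Pi^*$ has full weak support, then $A_1$ and $A_2$ hold, $f_0$ is in the KL support of $\Pi$, and the posterior is weakly consistent at $f_0$.

\medskip
\noindent\textbf{Corollary}: Suppose that $B_1$ holds. Then $B_2$ and $B_3$, and hence the conclusions of Theorem 2, hold in each of the following cases:
\begin{enumerate}
\item[(a)] $f_0$ has compact support, $\int f_0\log f_0$ is finite, and $K(\cdot;\xi)$ is strictly positive on $\mathcal Y$ for some regular $\xi$, as it is in all five families;
\item[(b)] $K$ is one of the five families, $\E_0\log^+f_0<\infty$ and $\E_0\|Z\|^2<\infty$;
\item[(c)] $K$ is one of the five families, and $f_0^*$ is bounded and vanishes outside a compact subset of $\Xi\times\R^p$.
\end{enumerate}

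Case (a) contains the Lemma of Papageorgiou (2016). His condition $C_1$ is $B_1$ together with compact support of $f_0$, and his $C_5$ is finiteness of $\int f_0\log f_0$. The other three conditions are not needed. These are $C_2$, which makes $f_0^*$ continuous, positive, bounded and compactly supported, and $C_3$ and $C_4$, which impose a lower bound inside a ball and monotone decay outside it. For a general family $K$, the continuity and positivity that we assume are also used in the original proof.

A Poisson or negative binomial mixture gives positive probability to every count, so it cannot have compact support in $y$. For these families it is natural to read the compactness in $C_1$ as referring to $x$ alone. Case (c) covers this reading, using only the boundedness and compact support in $C_2$.

\section{Discussion}\label{discussion}

We have shown that one reserved mixture component can replace both the local lower bounds and the equicontinuity argument of the usual proof. The only calculation in Appendix I is a Gaussian integral, which serves to accommodate unbounded counts.

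The argument is not tied to discrete responses. Deleting $y$, $\xi$ and $\nu$ from Appendix I proves the conclusions of Theorem 2 for location-scale Gaussian mixtures on $\R^p$, for every density that satisfies $B_2$. This dispenses with the positivity, boundedness, local infimum and higher moment assumptions in Lemma 1 of Canale and De Blasi (2017). Since $\mathcal W$ contains finitely supported measures, it also removes continuity and strict positivity from the sufficiency part of Theorem 4.2 of Nguyen (2026).

Like the original result, Theorem 2 concerns the joint density of one discrete response and continuous covariates. It does not cover a mixture truncated at a fixed number of components, and it gives no rate of convergence.

\section{Appendix I}

We prove Theorem 2. We use two standard facts.
\begin{enumerate}
\item[(i)] If $u\in L^1(\R^p)$, then $\int\N(x;\mu,h^2I)u(\mu)\,d\mu\to u(x)$ for almost every $x$ as $h\to0$ (Stein and Weiss, 1971, Chapter I, Theorem 1.25).
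\item[(ii)] If $P_n\to P$ weakly, then $\liminf P_n(U)\ge P(U)$ for open $U$, and $\liminf\int\psi\,dP_n\ge\int\psi\,dP$ for every Borel $\psi\ge0$ that is continuous $P$-almost everywhere. This is the portmanteau theorem (Billingsley, 1999, Section 2), applied in the second case to $\min(\psi,M)$ with $M\uparrow\infty$.
\end{enumerate}

\emph{A lower bound.} Choose a ball $U_1$ about $(\mu,\nu,\Sigma)=(0,0,I)$ so small that, on its closure, $\Sigma$ is positive definite and $v^*\ge3/4$. Put $U=\Xi_1\times U_1$. For $\theta\in U$, the Cauchy--Schwarz inequality gives
\begin{align*}
K(y;\xi)^2=\Big(\int_{R(y)}\phi\Big)^2\le\int_{R(y)}\N(t;m^*,v^*)\,dt\int_\R\frac{\phi(t)^2}{\N(t;m^*,v^*)}\,dt.
\end{align*}
The last integral equals $v^*(2v^*-1)^{-1/2}\exp\{m^{*2}/(2v^*-1)\}$, which is at most $\sqrt2\exp(2m^{*2})$. Now $m^*$ is affine and $\log\N(x;\mu,\Sigma)$ is quadratic in $x$, with coefficients bounded over $U_1$. Hence, for some constant $C>0$,
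\begin{align*}
k(z;\theta)\ge g(z):=\kappa(y)^2\exp\{-C(1+\|x\|^2)\}\qquad\text{for all }\theta\in U.
\end{align*}
By $B_2$ and $B_3$, $\E_0\log^+(f_0/g)\le\E_0\log^+f_0-\E_0\log g<\infty$.

\emph{Fatou's lemma.} Let $L(P)=\E_0\log^+(f_0/f_P)$, so that $\KL(f_0,f_P)\le L(P)$. Since $f_P\ge P(U)g$, we have
\begin{align*}
\log^+(f_0/f_P)\le-\log P(U)+\log^+(f_0/g).
\end{align*}
This is an integrable upper bound, common to all $P$ with $P(U)$ bounded away from zero. Therefore, by Fatou's lemma, if $\liminf P_n(U)>0$ and $\liminf f_{P_n}\ge f$ almost everywhere, for some function $f\geq0$, then
\begin{align}\label{fatou}
\limsup L(P_n)\le\E_0\log^+(f_0/f).
\end{align}

\emph{First application.} Given $\epsilon>0$, fix $w\in(0,1)$ with $-\log(1-w)<\epsilon$, and fix $\theta_1\in U$ whose $\xi$ coordinate is regular. Let $Q_n$ be the law of $(\xi,\mu,0,n^{-2}I)$ when $(\xi,\mu)$ has density $f_0^*$, and put $P_n=w\delta_{\theta_1}+(1-w)Q_n$. By $B_1$ and (i),
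\begin{align*}
f_{Q_n}(y,x)=\int\N(x;\mu,n^{-2}I)f_0(y,\mu)\,d\mu\to f_0(y,x)
\end{align*}
almost everywhere. As $P_n(U)\ge w$, we may take $f=(1-w)f_0$ in (\ref{fatou}), which gives $\limsup L(P_n)\le-\log(1-w)$. So one of these measures, say $P_\epsilon$, satisfies $L(P_\epsilon)<\epsilon$.

\emph{Second application.} Let $P_n'$ be any sequence that converges weakly to $P_\epsilon$. Under $P_\epsilon$, the coordinate $\xi$ is almost surely regular, so each $k(z;\cdot)$ is almost surely continuous. By (ii), $\liminf P_n'(U)\ge w$ and $\liminf f_{P_n'}\ge f_{P_\epsilon}$ everywhere. Thus (\ref{fatou}) gives $\limsup L(P_n')\le L(P_\epsilon)<\epsilon$. Since the sequence was arbitrary, $L<\epsilon$ on an open neighbourhood $\mathcal W$ of $P_\epsilon$. This is the first assertion.

If $\Pi^*$ has full weak support, then $\Pi^*(\mathcal W)>0$. So $f_0$ is in the KL support of $\Pi$, and Theorem 1 applies. Condition $A_1$ holds because $P_\epsilon\in\mathcal W$, and $A_2$ holds because its left-hand side is $\KL(f_0,f_P)-\KL(f_0,f_{P_\epsilon})\le\KL(f_0,f_P)$. \qed

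\section{Appendix II}

We check the five families and prove the Corollary. Write $\lambda=H\xi_1$. The Poisson pmf is $e^{-\lambda}\lambda^y/y!$, and the negative binomial pmf is
\begin{align*}
\frac{\xi_1(\xi_1+1)\cdots(\xi_1+y-1)}{y!}\Big(\frac{\xi_2}{H+\xi_2}\Big)^{\xi_1}\Big(\frac{H}{H+\xi_2}\Big)^y.
\end{align*}
These two, like the binomial and the beta-binomial, are positive and continuous throughout $\Xi$. The generalised Poisson pmf (Consul and Famoye, 1992) is proportional to
\begin{align*}
q(y)=\lambda u^{y-1}\xi_2^{-y}e^{-u/\xi_2}/y!,\qquad u=\lambda+(\xi_2-1)y,
\end{align*}
with $q(y)=0$ when $u\le0$. For $\xi_2\ge1$, $q$ is positive and sums to one, with mean $\lambda$ and variance $\xi_2^2\lambda$. For $\xi_2<1$, its support is finite, and is locally constant off the lines $\lambda+(\xi_2-1)j=0$, $j=1,2,\ldots$. Every $\xi$ off these lines and the line $\xi_2=1$ is therefore regular.

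\emph{Case (a).} Condition $B_2$ is immediate. The response takes finitely many values, and by continuity their probabilities under $K$ are bounded away from zero near the given $\xi$. This gives $B_3$. \qed

\emph{Case (b).} Only $B_3$ needs proof, and for finite $\mathcal Y$ it follows as in (a). For the count families, let $\Xi_1$ be a ball whose closure lies in $\Xi$, and also in $\{\xi_2>1\}$ for the generalised Poisson. Then $\kappa(y)\ge ab^y/y!$ for some $a,b>0$. For the Poisson this is clear. For the negative binomial, use $\xi_1(\xi_1+1)\cdots(\xi_1+y-1)\ge\xi_1^y$. For the generalised Poisson, use $\lambda u^{y-1}\ge\lambda^y$ and $u/\xi_2\le\lambda+y$. Since $\log y!\le y^2$, condition $B_3$ follows from $\E_0Y^2<\infty$. \qed

\emph{Case (c).} Here $f_0$ and $X$ are bounded. By (b), it suffices that $\sum_yy^2K(y;\xi)$ be bounded on compact subsets of $\Xi$. This is evident from the usual formulae for the mean and variance, except for the generalised Poisson with $\xi_2<1$. In that case $u\le\lambda$, so $q(y)\le(\lambda/\xi_2)^y/y!$, while the normalising constant is at least $q(0)=e^{-\lambda/\xi_2}$. Hence $K(y;\xi)\le e^{\lambda/\xi_2}(\lambda/\xi_2)^y/y!$, which gives the required bound. \qed

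\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}

\item Barron, A.R., Gy\"orfi, L. and van der Meulen, E.C. (1992). Distribution estimation consistent in total variation and in two types of information divergence. \emph{IEEE Transactions on Information Theory} \textbf{38}, 1437--1454.

\item Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd edn. New York: Wiley.

\item Canale, A. and De Blasi, P. (2017). Posterior asymptotics of nonparametric location-scale mixtures for multivariate density estimation. \emph{Bernoulli} \textbf{23}, 379--404.

\item Consul, P.C. and Famoye, F. (1992). Generalized Poisson regression model. \emph{Communications in Statistics: Theory and Methods} \textbf{21}, 89--109.

\item Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. \emph{The Annals of Statistics} \textbf{1}, 209--230.

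\item Ghosal, S., Ghosh, J.K. and Ramamoorthi, R.V. (1999). Posterior consistency of Dirichlet mixtures in density estimation. \emph{The Annals of Statistics} \textbf{27}, 143--158.

\item Ghosal, S. and van der Vaart, A. (2017). \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge: Cambridge University Press.

\item Ghosh, J.K. and Ramamoorthi, R.V. (2003). \emph{Bayesian Nonparametrics}. New York: Springer.

\item Nguyen, H.D. (2026). Characterisations of Kullback--Leibler approximation by finite Gaussian mixtures. arXiv:2604.10899.

\item Norets, A. (2010). Approximation of conditional densities by smooth mixtures of regressions. \emph{The Annals of Statistics} \textbf{38}, 1733--1766.

\item Norets, A. and Pelenis, J. (2012). Bayesian modeling of joint and conditional distributions. \emph{Journal of Econometrics} \textbf{168}, 332--346.

\item Papageorgiou, G. (2016). Bayesian density regression for discrete outcomes. arXiv:1603.09706.

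\item Schwartz, L. (1965). On Bayes procedures. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete} \textbf{4}, 10--26.

\item Stein, E.M. and Weiss, G. (1971). \emph{Introduction to Fourier Analysis on Euclidean Spaces}. Princeton: Princeton University Press.

\item Tokdar, S.T. (2006). Posterior consistency of Dirichlet location-scale mixture of normals in density estimation and regression. \emph{Sankhy\=a} \textbf{68}, 90--110.

\item Wu, Y. and Ghosal, S. (2008). Kullback Leibler property of kernel mixture priors in Bayesian density estimation. \emph{Electronic Journal of Statistics} \textbf{2}, 298--331.

\end{list}

\end{document}
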